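\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\title[Controllability of poroelasticity by injection]{When fluid injection alone can bring a poroelastic body to rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a poroelastic body can be brought exactly to rest by a nonnegative fluid source. The model is the quasi-static Biot system with constant coefficients and drained boundary, on a smooth bounded domain in two or three dimensions.
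For a clamped body with zero storage and a source distributed over the body, we prove that this is possible from every initial state if and only if the body is not a ball. For the same model, it is possible in every positive time and from every neighborhood of the boundary if and only if Schiffer's overdetermined eigenvalue problem has no solution on the domain.
The first characterization persists for small positive storage, where the control time must exceed a positive threshold.
For arbitrary storage, a distributed source, and a body that is either clamped or mean convex with mixed mechanical boundary conditions, the only obstruction in large time is a nonnegative consolidation mode.
The main tool is an estimate backward in time, obtained from a boundary layer in which mean curvature provides the required sign.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In Biot's theory of consolidation \cite{Biot}, the pressure of a pore fluid diffuses while the surrounding solid stays in elastic equilibrium. The solid transmits a local change of pressure to the whole body at once, so the pressure obeys no comparison principle. It can rise in a draining sample \cite{Mandel,Cryer}, and it can move in the reverse direction near a pumped aquifer \cite{Verruijt}.

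The analysis of the system rests on eliminating the displacement, which leaves a parabolic equation with a nonlocal mass operator \cite{Showalter}. Optimal control by fluid sources was studied in \cite{BociuStrikwerda,LeeVisco}, and its discretization in \cite{KhanLeeSingh,Lee}. Lee \cite{Lee} uses this effective mass to treat box constraints and zero storage. In the last experiment of that paper the lower control bound is zero, so that fluid may be injected but not withdrawn. This raises the question of which states such a source can reach.

For the heat equation the answer is restrictive. A nonnegative source never brings a positive temperature to zero, and steering between positive steady states under a sign constraint requires a positive waiting time \cite{LTZ,PighinZuazua}. In finite dimensions, Brammer \cite{Brammer} showed that, given the Kalman condition, the only obstruction to local controllability with one-sided controls is a real adjoint eigenvector on which all admissible controls act with the same sign. Infinite-dimensional versions are available for approximate controllability \cite{Son}. Reaching a state exactly requires quantitative information at high frequencies, which the eigenvector test does not supply. Overdetermined eigenvalue problems, with the ball as an exceptional domain, have appeared in the approximate controllability of fluid--structure models with unconstrained controls \cite{LionsZuazua,OssesPuel}. We know of no earlier controllability result for the Biot system under a sign constraint.

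Here we show that the elastic coupling can remove the obstruction entirely. Throughout, the coefficients are constant, the boundary is drained, and the dimension is two or three. The domain is smooth and the source may act in the whole body, unless stated otherwise. We obtain the following results.
\begin{enumerate}
\item Suppose the body is clamped, or is mean convex with mixed clamped and traction-free boundary. For any storage coefficient $s_0\ge0$, every state can be brought to rest in finite time by injection if and only if no consolidation mode is nonnegative. The injection rate can then be kept below any given positive bound. We also characterize the minimal control time (Theorem~\ref{thm:criterion}).
\item For a clamped body with $s_0=0$, this condition holds if and only if the body is not a ball (Theorem~\ref{thm:ball}).
\item For a clamped body with $s_0=0$, injection in an arbitrarily thin neighborhood of the boundary succeeds in an arbitrarily short time if and only if Schiffer's problem \eqref{eq:schiffer} has no solution (Theorem~\ref{thm:collar}). This covers all ellipsoids other than balls. On Lipschitz domains with no such solution, including all polytopes, we prove approximate controllability in every time (Theorem~\ref{thm:approx}).
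\item On a domain other than a ball, controllability persists for small $s_0>0$ and, if the domain is mean convex, for a small traction-free part of the boundary (Theorem~\ref{thm:robust}). In the clamped case with small $s_0>0$, injection into such a body at rest can make the pressure negative at every point (Corollary~\ref{cor:suction}).
\end{enumerate}
The main step is Proposition~\ref{prop:backward}. It bounds an uncontrolled solution by its value at a \emph{later} time and by its negative part, and takes the place of the Harnack inequality.

Section~\ref{sec:formulation} sets up the model and the effective mass. Section~\ref{sec:control} reduces the control problem to a one-sided observability inequality. Section~\ref{sec:apriori} constructs the boundary layer and proves the backward estimates, and Section~\ref{sec:results} contains the controllability theorems.

\section{Problem formulation and well-posedness}
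\label{sec:formulation}

\subsection{Notation and function spaces}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with outer normal $\nu$. The traction-free part $\Gamma_N\subset\partial\Omega$ is relatively open and may be empty. Its complement $\Gamma_D$ has positive surface measure. We set
\[
V:=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\},\qquad Q:=H^1_0(\Omega).
\]
We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, $\|\cdot\|_j$ for the $H^j(\Omega)$ norm, $\bar q$ for the mean of $q$ over $\Omega$, and $q^\pm:=\max\{\pm q,0\}$. A dot denotes a time derivative.

Let $r(x):=\operatorname{dist}(x,\partial\Omega)$. A \emph{collar} is an open set $\omega\subset\Omega$ containing $\{x\in\Omega:r(x)<\delta\}$ for some $\delta>0$. We call $\Omega$ \emph{smooth} if $\partial\Omega$ is of class $C^\infty$. In that case $y(x)$ is the boundary point nearest to $x$, for $r(x)$ small, and
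\[
\cH:=-\Delta r|_{\partial\Omega}
\]
is the sum of the principal curvatures. It is positive at any boundary point farthest from the origin. The domain is \emph{mean convex} if $\cH\ge0$.

\subsection{Governing equations and mechanical Schur complement}

The displacement $u$ and the fluid pressure $p$ satisfy
\begin{subequations}
\label{eq:biot}
\begin{align}
-\dive\bigl(2\mu\,\varepsilon(u)+\lambda\dive u\,\mathbb I-\alpha p\,\mathbb I\bigr)&=0,\\
\partial_t(s_0p+\alpha\dive u)-\kappa_p\Delta p&=m,
\end{align}
\end{subequations}
with $u=0$ on $\Gamma_D$, zero total traction on $\Gamma_N$, and $p=0$ on $\partial\Omega$. Here $\varepsilon(u)$ is the symmetric gradient and $m$ is the source. The constants $\mu,\lambda,\alpha,\kappa_p$ are positive and fixed, and $s_0\ge0$.

For $q\in L^2(\Omega)$, Korn's inequality gives a unique $\cU q\in V$ with
\begin{equation}
\label{eq:lame}
2\mu(\varepsilon(\cU q),\varepsilon(v))+\lambda(\dive\cU q,\dive v)=\alpha(q,\dive v)\qquad\forall v\in V.
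\end{equation}
Define
\begin{gather*}
c_*:=s_0+\frac{\alpha^2}{\lambda+2\mu},\qquad \theta:=\frac{s_0}{c_*}\in[0,1),\\
M_0:=\frac{\lambda+2\mu}{\alpha}\dive\cU,\qquad M:=\theta I+(1-\theta)M_0 .
\end{gather*}
The fluid content is $c_*Mp$, and $c_*(M\cdot,\cdot)$ is the effective mass form of \cite{Lee}. We measure time in units of $c_*/\kappa_p$ and the source in units of $\kappa_p$. Then \eqref{eq:biot} becomes
\begin{equation}
\label{eq:reduced}
\partial_tMp-\Delta p=m,\qquad p|_{\partial\Omega}=0,\qquad u=\cU p .
\end{equation}
We write $(p,q)_M:=(Mp,q)$ and $\|q\|_M^2:=(q,q)_M$. The case
\[
\Gamma_N=\emptyset,\qquad s_0=0
\]
is called the \emph{confined case}. It describes incompressible constituents bonded to a rigid permeable container.

\begin{lemma}
\label{lem:mass}
The operator $M$ has the following properties.
\begin{enumerate}[(a)]
\item It is self-adjoint and nonnegative on $L^2(\Omega)$, and $\|M\|\le(\lambda+2\mu)/\lambda$.
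\item If $\Gamma_N=\emptyset$, then $M_01=0$. In the confined case $\|q\|_M$ is equivalent to $\|q-\bar q\|_0$. Otherwise it is equivalent to $\|q\|_0$.
\item For every $W\in H^2_0(\Omega)$, $M\Delta W=\Delta W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:lame} is a symmetric positive form, so $M_0$ is self-adjoint and nonnegative. Taking $v=\cU q$ gives $\lambda\|\dive\cU q\|_0\le\alpha\|q\|_0$. This proves (a).

If $V=H^1_0(\Omega)^d$, then $\cU1=0$. In general, \eqref{eq:lame} gives $|(q,\dive v)|\le C(M_0q,q)^{1/2}\|v\|_1$. The divergence maps $H^1_0(\Omega)^d$ onto the functions of mean zero, and maps $V$ onto $L^2(\Omega)$ when $\Gamma_N\ne\emptyset$. This proves (b).

For $W\in H^2_0(\Omega)$ and $v\in H^1(\Omega)^d$ we have $(D^2W,\varepsilon(v))=(\Delta W,\dive v)$, by density of $C_c^\infty(\Omega)$ in $H_0^2(\Omega)$. Hence $\cU\Delta W=\alpha(\lambda+2\mu)^{-1}\nabla W$, which gives (c).
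\end{proof}

Part (c) is the classical displacement potential of thermoelasticity \cite{Goodier}. It holds for every choice of $\Gamma_N$.

\subsection{Weak solutions and consolidation modes}

Let $X:=L^2(\Omega)/\ker M$ with the norm $\|\cdot\|_M$. The map $Q\to X$ is injective and compact, with dense range. By the standard variational theory \cite{LionsMagenes}, for $p_0\in X$ and $m\in L^2((0,T)\times\Omega)$ there is a unique $p\in L^2(0,T;Q)\cap C([0,T];X)$ with $p(0)=p_0$ and
\[
\frac{d}{dt}(p,q)_M+(\nabla p,\nabla q)=(m,q)\qquad\forall q\in Q .
\]
If $p(T)=0$ in $X$ and the source is switched off at time $T$, then $u$ and $p$ vanish afterwards. We then say that the body has been \emph{brought to rest}.

A \emph{mode} is any nonzero $e\in Q$ with $-\Delta e=\sigma Me$ for some $\sigma>0$. There are modes $e_j$, with $0<\sigma_1\le\sigma_2\le\cdots\to\infty$, that form an orthonormal basis of $X$ and an orthogonal basis of $Q$. A \emph{free solution} is a solution with $m=0$, that is,
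\[
\varphi(t)=\sum_je^{-\sigma_jt}(\varphi_0,e_j)_M\,e_j,\qquad\varphi_0\in X .
\]
The norm $\|\varphi(t)\|_M$ is nonincreasing, and it never vanishes if $\varphi_0\ne0$. For $t>0$ the map $\varphi_0\mapsto\varphi(t)$ is compact from $X$ to $Q$, and
\begin{equation}
\label{eq:smoothing}
\|\nabla\partial_t^i\varphi(t)\|_0\le C_i\,t^{-i-1/2}\|\varphi_0\|_M ,\qquad i\ge0,
\end{equation}
with $C_i$ depending only on $i$. Expansion in modes also gives
\begin{equation}
\label{eq:duality}
(p(T),\varphi_0)_M=(p_0,\varphi(T))_M+\int_0^T(m(T-t),\varphi(t))\,dt .
\end{equation}

\subsection{Regularity and observability results used below}

Let $\Omega$ be smooth. Besides regularity for the Laplacian, we use three known facts.
\begin{enumerate}[(R1)]
\item If $\Gamma_N=\emptyset$, then $M$ is bounded on $L^4(\Omega)$ and on each $H^j(\Omega)$. This is regularity for the Dirichlet problem of the Lam\'e system \cite{ADN}.
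\item For $F\in C^\infty(\overline\Omega)$ with $\bar F=0$, the Stokes problem $-\mu\Delta v+\nabla\varpi=0$, $\dive v=F$, $v|_{\partial\Omega}=0$ has a solution that is smooth on $\overline\Omega$ \cite[Chapter IV]{Galdi}.
\item Let $B\subset\Omega$ be a ball and $0<\tau\le T$. If $z$ is smooth on $[0,\tau]\times\overline\Omega$ and vanishes on $\partial\Omega$, then
\[
\|z(\tau)\|_0\le e^{C/\tau}\bigl(\|z\|_{L^2((0,\tau)\times B)}+\|\dot z-\Delta z\|_{L^1(0,\tau;L^2(\Omega))}\bigr),
\]
with $C=C(\Omega,B,T)$. This is the observability inequality for the heat equation \cite{LebeauRobbiano,FursikovImanuvilov,FCZ}, combined with Duhamel's formula.
\end{enumerate}
If $\Gamma_N=\emptyset$, then (R1) and $\Delta\varphi=M\dot\varphi$ give $\|\partial_t^i\varphi\|_{j+2}\le C\|\partial_t^{i+1}\varphi\|_j$ for free solutions. By \eqref{eq:smoothing} and Sobolev embedding, there is an integer $n$ with
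\begin{equation}
\label{eq:C3}
\|\varphi\|_{C^3([t,T]\times\overline\Omega)}\le Ct^{-n}\|\varphi_0\|_M,\qquad0<t<T .
\end{equation}

\section{Control problem}
\label{sec:control}

\begin{definition}
\label{def:control}
Let $\omega\subset\Omega$ be open. The system is \emph{controllable by injection from $\omega$ in time $T$} if there is a constant $C$ with the following property. For each $p_0\in X$ there is a source $m$ that vanishes outside $\omega$, satisfies
\[
0\le m\le C\|p_0\|_M\quad\text{a.e.\ in }(0,T)\times\omega,
\]
and gives $p(T)=0$.
\end{definition}

By linearity, any state can then be steered onto any free trajectory. In the dual formulation only the negative part of a free solution is observed.

\begin{lemma}
\label{lem:duality}
Let $\omega\subset\Omega$ be open and $T>0$.
\begin{enumerate}[(a)]
\item The system is controllable by injection from $\omega$ in time $T$ if all free solutions satisfy
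\begin{equation}
\label{eq:obs}
\|\varphi(T)\|_M\le C\|\varphi^-\|_{L^1((0,T)\times\omega)} .
\end{equation}
\item Suppose a nonzero free solution $\varphi$ is nonnegative on $(0,T)\times\omega$. Then no nonnegative source in $L^2((0,T)\times\omega)$ brings $p_0=\varphi(T)$ to rest at time $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:obs}, the linear functional $\varphi|_{(0,T)\times\omega}\mapsto(p_0,\varphi(T))_M$ is well defined on a subspace of $L^1((0,T)\times\omega)$. It is dominated by the sublinear functional $f\mapsto C\|p_0\|_M\|f^-\|_{L^1}$. The Hahn--Banach theorem extends it to a functional $f\mapsto-\iint gf$, $g\in L^\infty$, with the same domination. Testing with $f\ge0$ and with $f\le0$ gives $0\le g\le C\|p_0\|_M$. For $m(t):=g(T-t)$, extended by zero, the right side of \eqref{eq:duality} vanishes for all $\varphi_0$.

(b) By \eqref{eq:duality}, $(p(T),\varphi_0)_M\ge\|\varphi(T)\|_M^2>0$.
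\end{proof}

Part (b) leads us to define the \emph{waiting time}
\begin{equation}
\label{eq:Tstar}
T_*:=\sup\{T>0:\text{a nonzero free solution is nonnegative on }(0,T)\times\Omega\},
\end{equation}
with $T_*:=0$ if the set is empty. The next lemma identifies the estimate that closes the gap between (a) and (b).

\begin{lemma}
\label{lem:compactness}
Let $0<s<T$, and suppose that all free solutions satisfy
\begin{equation}
\label{eq:backward}
\|\varphi(s)\|_M\le C\bigl(\|\varphi(T)\|_M+\|\varphi^-\|_{L^1((0,T)\times\omega)}\bigr).
\end{equation}
If no nonzero free solution is nonnegative on $(0,T-s)\times\omega$, then \eqref{eq:obs} holds.
\end{lemma}

\begin{proof}
Otherwise there are free solutions $\varphi_j$ with $\|\varphi_j(T)\|_M=1$ and $\varphi_j^-\to0$ in $L^1((0,T)\times\omega)$. By \eqref{eq:backward}, a subsequence of $\varphi_j(s)$ converges weakly in $X$. Let $\varphi$ be the free solution starting from the limit. By compactness, $\varphi_j(s+t)\to\varphi(t)$ in $Q$ for every $t>0$. Thus $\|\varphi(T-s)\|_M=1$, and Fatou's lemma gives $\varphi\ge0$ on $(0,T-s)\times\omega$. This contradicts the hypothesis.
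\end{proof}

\section{A priori estimates backward in time}
\label{sec:apriori}

We prove \eqref{eq:backward} under the following hypothesis.

\medskip
\noindent\textbf{Geometric assumption (Assumption G).} The domain $\Omega$ is smooth, and either $\Gamma_N=\emptyset$ or $\Omega$ is mean convex.
\medskip

The plan is to construct, for all large $k$, a function $\psi_k\in Q$ for which $\Delta\psi_k+k^2M\psi_k$ is a positive measure, and then to let $k$ depend on time. Such a function excludes nonnegative modes with $\sigma=k^2$.

The construction has to use curvature. On the interval $(0,1)$, the confined problem has the nonnegative modes $1-\cos kx$ for all $k\in2\pi\mathbb N$. Near a curved boundary the amplitude of the cosine changes by the factor $1+\cH r/2$, to first order. The corresponding profile is therefore negative at depth $r=2\pi/k$ wherever $\cH>0$. This is the depth at which our measure is concentrated.

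\subsection{Auxiliary functions and the boundary layer}

\begin{lemma}
\label{lem:G}
Under Assumption G there are $G,\Xi\in C^\infty(\overline\Omega)$ and $c_0>0$ such that
\begin{gather}
\label{eq:G}
G>0\quad\text{and}\quad\partial_\nu G+\tfrac12\cH G=2\pi\quad\text{on }\partial\Omega,\qquad\int_\Omega\Delta G\,dx<0,\\
\label{eq:Xi}
c_0\le M\Xi-\Delta G\le c_0^{-1}\quad\text{in }\Omega .
\end{gather}
They are independent of $s_0$, and also of $\Gamma_N$ if $\Omega$ is mean convex.
\end{lemma}

\begin{proof}
Suppose $\Omega$ is mean convex. Take $\Xi=0$, and solve $-\Delta G=1$ with the Robin condition in \eqref{eq:G}. This problem is coercive because $\cH\ge0$ and $\cH\not\equiv0$. The minimum of $G$ is attained at a boundary point, where $\partial_\nu G\le0$ and hence $\cH G\ge4\pi$. Thus $G>0$.

Suppose instead that $\Gamma_N=\emptyset$. Since $\cH$ is positive somewhere, there is a smooth $g>0$ on $\partial\Omega$ with $\int_{\partial\Omega}\cH g>4\pi|\partial\Omega|$. Choose any smooth $G$ with $G=g$ and $\partial_\nu G=2\pi-\frac12\cH g$ on $\partial\Omega$. Then \eqref{eq:G} holds. Write $-c<0$ for the mean of $\Delta G$. Apply (R2) with $F=\alpha(\lambda+2\mu)^{-1}(\Delta G+c)$ and set
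\[
\Xi:=\alpha^{-1}\bigl(\varpi+(\lambda+\mu)F\bigr).
\]
Then $\cU\Xi=v$, so $M_0\Xi-\Delta G=c$. As $M_01=0$, we may add a constant to $\Xi$ so that also $\Xi-\Delta G\ge c$. Since $M\Xi$ is a convex combination of $\Xi$ and $M_0\Xi$, \eqref{eq:Xi} follows.
\end{proof}

We fix this $G$ and put
\[
\chi:=\frac{G|_{\partial\Omega}}{2\pi}>0,\qquad S_k:=\{x\in\Omega:r<2\pi/k\},\qquad\Sigma_k:=\{x\in\Omega:r=2\pi/k\}.
\]
Surface measure on $\Sigma_k$ is denoted by $\delta_{\Sigma_k}$.

\begin{lemma}[Boundary layer]
\label{lem:layer}
There is $G_1\in C^\infty(\overline\Omega)$, with $\partial_\nu G_1=0$, having the following property. Given $\beta_0,\beta_1\in C^\infty(\partial\Omega)$, there are $k_0,C>0$ and functions $\Phi_k\in C^2(\overline\Omega)$, $k\ge k_0$, supported in $\overline{S_k}$, such that, with $\ell_k:=\Delta\Phi_k$,
\begin{enumerate}[(a)]
\item $\Phi_k-G-k^{-1}G_1\in H^2_0(\Omega)$;
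\item $\ell_k=\beta_0+k^{-1}\beta_1$ on $\partial\Omega$;
\item $\ell_k(x)$ is locally Lipschitz on $\overline\Omega\times[k_0,\infty)$, and
$|\ell_k|+k|\partial_k\ell_k|\le Ck^2\,1_{S_k}$ a.e.\ in $\Omega$;
\item in the sense of distributions in $\Omega$,
\[
(\Delta+k^2)\ell_k=k^3\bigl(w_k1_{S_k}+\chi(y)\,\delta_{\Sigma_k}\bigr),\qquad\tfrac12\le w_k\le2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In $S_k$ we use the variables $\rho=kr\in[0,2\pi]$ and $y\in\partial\Omega$. Primes denote derivatives in $\rho$. We have
\[
\Delta=k^2\partial_\rho^2-k\cH(y)\partial_\rho+R_k,
\]
where $R_k$ is a second-order operator whose coefficients are smooth in $(\rho,y,1/k)$, up to $1/k=0$. At $\rho=0$ it equals the Laplace--Beltrami operator $\Delta_{\partial\Omega}$. Hence, on smooth functions of $(\rho,y)$,
\begin{equation}
\label{eq:expansion}
(\Delta+k^2)\Delta=k^4(\partial_\rho^4+\partial_\rho^2)-k^3\cH\,(2\partial_\rho^3+\partial_\rho)+O(k^2).
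\end{equation}

\emph{Profiles}: Let $P(\rho):=2\pi-\rho+\sin\rho$. Then
\begin{gather*}
P''''+P''=0,\qquad 2P'''+P'=-(1+\cos\rho),\\
P(0)=2\pi,\qquad P'(0)=P''(0)=0,\\
P(2\pi)=P'(2\pi)=P''(2\pi)=0,\qquad P'''(2\pi)=-1 .
\end{gather*}
Put $q(\rho,y):=1-\cH\chi(1+\cos\rho)$ and
\[
F(\rho,y):=\int_\rho^{2\pi}\bigl(s-\rho-\sin(s-\rho)\bigr)q(s,y)\,ds .
\]
Then $F''''+F''=q$, and $F$ vanishes at $\rho=2\pi$ together with its first three derivatives. At $\rho=0$, using \eqref{eq:G},
\begin{equation}
\label{eq:F0}
\begin{aligned}
F'(0,y)&=-\int_0^{2\pi}(1-\cos s)\,q\,ds=-2\pi+\pi\cH\chi=-\partial_\nu G,\\
F''(0,y)&=\int_0^{2\pi}q\sin s\,ds=0 .
\end{aligned}
\end{equation}
Choose a smooth $G_1$ with $G_1=F(0,\cdot)$ and $\partial_\nu G_1=0$ on $\partial\Omega$. Choose a smooth $\eta$ with $\eta(\rho)=\rho^2/2$ near $0$ and $\eta=0$ near $2\pi$. Define
\[
\Phi_k:=\chi(y)P(\rho)+k^{-1}F(\rho,y)+k^{-2}b_k(y)\eta(\rho)\quad\text{in }S_k,
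\]
and $\Phi_k:=0$ elsewhere, with $b_k$ to be chosen. Then $\Phi_k\in C^2(\overline\Omega)$.

\emph{Boundary values}: On $\partial\Omega$ we have $\Phi_k=G+k^{-1}G_1$ and $\partial_\nu\Phi_k=-F'(0,\cdot)=\partial_\nu G$. This is (a). Since $P'(0)=P''(0)=F''(0,\cdot)=0$,
\[
\ell_k|_{\partial\Omega}=\cH\,\partial_\nu G+\Delta_{\partial\Omega}(G+k^{-1}G_1)+b_k .
\]
So (b) holds for a smooth $b_k$ that is affine in $1/k$.

\emph{Bounds and sign}: In $S_k$, the function $k^{-2}\ell_k$ is a smooth function of $(\rho,y,1/k)$ that vanishes at $\rho=2\pi$. Since $\partial_k\rho=\rho/k$, this gives (c). By \eqref{eq:expansion}, pointwise in $S_k$,
\[
(\Delta+k^2)\ell_k=k^3\bigl(q+\cH\chi(1+\cos\rho)\bigr)+O(k^2)=k^3+O(k^2).
\]
As $r$ increases across $\Sigma_k$, the function $\ell_k$ is continuous and $\partial_r\ell_k$ jumps from $k^3\chi P'''(2\pi)=-k^3\chi$ to $0$. This contributes $k^3\chi\,\delta_{\Sigma_k}$ and proves (d) for large $k_0$.
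\end{proof}

\subsection{Estimate with observation in the whole body}

We use the following form of the telescoping argument of \cite{Miller,PhungWang}.

\begin{lemma}
\label{lem:telescope}
Let $N:[0,s]\to[0,\infty)$ be bounded, and let $E\ge0$, $C_0>0$, $\gamma\in(0,1)$. If
\begin{equation}
\label{eq:interp}
N(t+\tau)\le e^{C_0/\tau}E^\gamma N(t)^{1-\gamma}\qquad\text{for }0\le t<t+\tau\le s,
\end{equation}
then $N(s)\le CE$, where $C$ depends only on $C_0$, $\gamma$ and $s$.
\end{lemma}

\begin{proof}
For $0<\epsilon\le1$, Young's inequality gives
\[
N(t+\tau)\le\epsilon N(t)+\epsilon^{-1/\gamma}e^{C_0/(\gamma\tau)}E.
\]
Set $t_j:=s(1+\gamma/2)^{-j}$, $\tau_j:=t_j-t_{j+1}$, $L:=4C_0/\gamma$ and $a_j:=e^{-L/\tau_j}$. With $\epsilon=a_{j+1}/a_j=e^{-L\gamma/(2\tau_j)}$ we obtain
\[
a_jN(t_j)\le a_{j+1}N(t_{j+1})+e^{-L/(4\tau_j)}E .
\]
Sum over $j\ge0$ and use $a_jN(t_j)\to0$.
\end{proof}

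\begin{proposition}[Backward estimate]
\label{prop:backward}
Under Assumption G, the estimate \eqref{eq:backward} holds with $\omega=\Omega$ for all $0<s<T$. The constant is independent of $s_0\ge0$, and also of $\Gamma_N$ if $\Omega$ is mean convex.
\end{proposition}

\begin{proof}
\emph{Test function}: Apply Lemma~\ref{lem:layer} with $\beta_0=(\Delta G-\Xi)|_{\partial\Omega}$ and $\beta_1=\Delta G_1|_{\partial\Omega}$, and set
\[
\psi_k:=\Delta(\Phi_k-G-k^{-1}G_1)+\Xi .
\]
This function is Lipschitz and vanishes on $\partial\Omega$, and $|\psi_k|\le Ck^2$. By Lemma~\ref{lem:mass}(c),
\[
M\psi_k=\ell_k+(M\Xi-\Delta G)-k^{-1}\Delta G_1 .
\]
Consequently, with remainders bounded pointwise,
\begin{equation}
\label{eq:psi}
\begin{aligned}
\Delta\psi_k+k^2M\psi_k&=(\Delta+k^2)\ell_k+k^2(M\Xi-\Delta G)+O(k),\\
k^2|\partial_kM\psi_k|&\le C(k^31_{S_k}+1).
\end{aligned}
\end{equation}
For $K\in[K_0,2K_0]$ and $0<t\le T$, let
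\begin{equation}
\label{eq:weights}
k:=K/t,\qquad a:=e^{-K^2/t},\qquad\text{so that}\quad\dot a=k^2a,\quad\dot k=-k^2/K .
\end{equation}
Define
\[
f_{K,t}:=\Delta\psi_k+k^2M\psi_k-K^{-1}k^2\partial_kM\psi_k .
\]
Fix $K_0$ large, depending on $T$. By \eqref{eq:psi}, \eqref{eq:Xi} and Lemma~\ref{lem:layer}(d), $f_{K,t}$ is then a measure on $\Omega$ with
\begin{equation}
\label{eq:f-bounds}
dx\le f_{K,t}\le Ck^3(dx+\delta_{\Sigma_k}).
\end{equation}
It acts on $Q$, the surface part acting through the trace.

\emph{Weighted identity}: Let $\varphi$ be a free solution, $N(t):=\|\varphi(t)\|_M$, and $0<T'\le T$. Put
\[
E':=N(T')+\|\varphi^-\|_{L^1((0,T')\times\Omega)} .
\]
The constants below do not depend on $T'$. Since $\psi_k\in Q$, we have $(M\psi_k,\dot\varphi)=-(\nabla\psi_k,\nabla\varphi)$. Therefore
\[
\frac{d}{dt}\bigl[a\,(M\psi_k,\varphi)\bigr]=a\,\langle f_{K,t},\varphi\rangle .
\]
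The bracket tends to zero as $t\to0$. At $t=T'$ it is at most $CN(T')$, because $ak^2$ is bounded. As $|\varphi|=\varphi+2\varphi^-$, we find
\begin{equation}
\label{eq:weighted}
\int_0^{T'}a\,\langle f_{K,t},|\varphi|\rangle\,dt\le CN(T')+2\int_0^{T'}a\,\langle f_{K,t},\varphi^-\rangle\,dt .
\end{equation}
To remove the surface measure we integrate in $K$. The change of variable $r=2\pi t/K$ and the coarea formula give
\begin{equation}
\label{eq:coarea}
\int_{K_0}^{2K_0}\int_{\Sigma_{K/t}}\varphi^-\,dS\,dK\le\frac{2K_0^2}{\pi t}\int_{S_{K_0/t}}\varphi^-\,dx .
\end{equation}
The product of $a$ with any power of $1/t$ is bounded. Thus \eqref{eq:f-bounds}--\eqref{eq:coarea} yield
\[
\int_0^{T'}e^{-4K_0^2/t}\|\varphi(t)\|_{L^1(\Omega)}\,dt\le CE' .
\]

\emph{Conclusion}: Let $0<\tau\le T'$. There is $t\in(\tau/2,\tau)$ with $\|\varphi(t)\|_{L^1}\le e^{C/\tau}E'$. Nash's inequality, with $\gamma=2/(d+2)$, and \eqref{eq:smoothing} give
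\[
N(\tau)\le N(t)\le C\|\varphi(t)\|_{L^1}^\gamma\|\nabla\varphi(t)\|_0^{1-\gamma}\le e^{C/\tau}(E')^\gamma N(0)^{1-\gamma}.
\]
Apply this to the translates $\varphi(t_0+\cdot)$ with $T'=T-t_0$. We obtain \eqref{eq:interp} with $E=N(T)+\|\varphi^-\|_{L^1((0,T)\times\Omega)}$, and Lemma~\ref{lem:telescope} gives \eqref{eq:backward}. The operator $M$ entered the constants only through Lemma~\ref{lem:mass}(a) and Lemma~\ref{lem:G}, which proves the uniformity.
\end{proof}

\subsection{Estimate with observation in a collar}

In the confined case the total fluid content cannot change. Hence free solutions satisfy
\begin{equation}
\label{eq:zero-flux}
\int_\Omega\Delta\varphi(t)\,dx=(\dot\varphi(t),M1)=0,\qquad t>0 .
\end{equation}
The negative part near the boundary then controls the whole boundary flux, and with it the nonlocal term, up to a constant.

\begin{lemma}
\label{lem:flux}
Consider the confined case on a smooth domain, and let $\omega$ be a collar. For a free solution $\varphi$ put $g:=\dot\varphi-\Delta\varphi$. Then, at each $t>0$,
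\[
\|g-\bar g\|_0\le C\|\varphi^-\|_{L^1(\omega)}^{1/12}\|\varphi\|_{C^2(\overline\Omega)}^{11/12}.
\]
\end{lemma}

\begin{proof}
Write $q=\varphi(t)$. For $y\in\partial\Omega$ and $0<r<\delta_0$, with $\delta_0$ depending on $\Omega$ and $\omega$, Taylor's formula gives
\[
r\,(\partial_\nu q(y))^+\le q^-(y-r\nu)+Cr^2\|q\|_{C^2}.
\]
Integrate over $y$ and over $0<r<\delta$, where $\delta\le\delta_0$. By \eqref{eq:zero-flux},
\[
\|\partial_\nu q\|_{L^1(\partial\Omega)}=2\|(\partial_\nu q)^+\|_{L^1(\partial\Omega)}\le C\bigl(\delta^{-2}\|q^-\|_{L^1(\omega)}+\delta\|q\|_{C^2}\bigr).
\]
Since $\|q^-\|_{L^1(\omega)}\le|\Omega|\,\|q\|_{C^2}$, optimizing in $\delta\le\delta_0$ bounds the left side by $C\|q^-\|_{L^1(\omega)}^{1/3}\|q\|_{C^2}^{2/3}$. On $\partial\Omega$ we have
\[
\|h\|_{H^{1/2}}\le C\|h\|_{L^2}^{1/2}\|h\|_{H^1}^{1/2}\le C\|h\|_{L^1}^{1/4}\|h\|_{C^1}^{3/4}.
\]
Hence $\|\partial_\nu q\|_{H^{1/2}(\partial\Omega)}\le C\|q^-\|_{L^1(\omega)}^{1/12}\|q\|_{C^2}^{11/12}$.

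Choose $z\in H^2(\Omega)\cap Q$ with $\partial_\nu z=\partial_\nu q$ and $\|z\|_2\le C\|\partial_\nu q\|_{H^{1/2}(\partial\Omega)}$. Then $q-z\in H^2_0(\Omega)$, and Lemma~\ref{lem:mass}(c) gives
\[
Mg=(I-M)\Delta q=(I-M)\Delta z .
\]
Finally, $\|g-\bar g\|_0\le C\|Mg\|_0$ by Lemma~\ref{lem:mass}(b).
\end{proof}

\begin{proposition}
\label{prop:collar}
In the confined case on a smooth domain, \eqref{eq:backward} holds for every collar $\omega$ and all $0<s<T$.
\end{proposition}

\begin{proof}
Fix a ball $B(x_0,R)$ with closure in $\omega$, and let $B:=B(x_0,R/2)$. Let
\[
\Theta:=c\bigl((R^2-|x-x_0|^2)^+\bigr)^3,
\]
where $c>0$ is chosen so that $\int_\Omega\Theta=-\int_\Omega\Delta G$; see \eqref{eq:G}. This function is $C^2$ and is subharmonic near the edge of its support, so $\Delta\Theta\ge-C\Theta$.

Apply Lemma~\ref{lem:layer} with $\beta_0=\beta_1=0$ and set $\psi_k:=\ell_k+\Theta\in Q$. Part (a) of that lemma gives $\int_\Omega\ell_k=\int_\Omega\Delta G$, so $\psi_k$ has mean zero. With the weights \eqref{eq:weights}, put
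\[
f_{K,t}:=(\Delta+k^2)\psi_k-K^{-1}k^2\partial_k\ell_k .
\]
For $K_0$ large we have $S_{K_0/T}\subset\omega$ and
\[
1_B\,dx\le f_{K,t}\le Ck^3(1_\omega\,dx+\delta_{\Sigma_k}).
\]
For a free solution, with $g$ as in Lemma~\ref{lem:flux},
\begin{equation}
\label{eq:collar-identity}
\frac{d}{dt}\bigl[a\,(\psi_k,\varphi)\bigr]=a\,\langle f_{K,t},\varphi\rangle+a\,(\psi_k,g-\bar g).
\end{equation}
Let $N(t):=\|\varphi(t)\|_M$, $0<T'\le T$, and $E':=N(T')+\|\varphi^-\|_{L^1((0,T')\times\omega)}$. By \eqref{eq:smoothing}, $E'\le CN(0)$. Lemma~\ref{lem:flux}, \eqref{eq:C3} and H\"older's inequality give
\begin{equation}
\label{eq:g-bound}
\int_0^{T'}t^n\|g-\bar g\|_0\,dt\le C(E')^{1/12}N(0)^{11/12}.
\end{equation}
Because $\psi_k$ has mean zero, $|(\psi_k,\varphi(T'))|\le Ck^2N(T')$. We integrate \eqref{eq:collar-identity} in $t$ and $K$, as in \eqref{eq:weighted}--\eqref{eq:coarea}, and bound its last term by \eqref{eq:g-bound}. For $0<\tau\le T'$ and $I:=(\tau/2,\tau)$, the result is
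\[
\|\varphi\|_{L^1(I\times B)}\le e^{C/\tau}(E')^{1/12}N(0)^{11/12}.
\]
Rescale $I$ to unit length and interpolate between this bound and \eqref{eq:C3} by the Gagliardo--Nirenberg inequality. For some $\gamma\in(0,1/12)$ depending only on $d$,
\begin{equation}
\label{eq:C2-small}
\|\varphi\|_{C^2(\overline{I\times B})}\le e^{C/\tau}(E')^\gamma N(0)^{1-\gamma}.
\end{equation}
Now $\|g\|_0\le C(\|g\|_{L^2(B)}+\|g-\bar g\|_0)$. By \eqref{eq:g-bound}, \eqref{eq:C2-small} and $E'\le CN(0)$, the norm $\|g\|_{L^1(I;L^2(\Omega))}$ therefore obeys a bound of the form \eqref{eq:C2-small}. Applying (R3) to $\varphi$ on $I$ gives
\[
N(\tau)\le C\|\varphi(\tau)\|_0\le e^{C/\tau}(E')^\gamma N(0)^{1-\gamma}.
\]
As before, translation in time and Lemma~\ref{lem:telescope} complete the proof.
\end{proof}

\section{Controllability by injection}
\label{sec:results}

\subsection{A criterion for general storage}

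\begin{theorem}
\label{thm:criterion}
Let Assumption G hold, let $s_0\ge0$, and let $T_*$ be given by \eqref{eq:Tstar}. The system is controllable by injection from $\Omega$ in every time $T>T_*$ and in no time $T<T_*$. Moreover, the following are equivalent.
\begin{enumerate}[(a)]
\item No mode is nonnegative in $\Omega$.
\item $T_*<\infty$.
\item For every $L_p>0$, every $p_0\in X$ can be brought to rest in finite time by a source with $0\le m\le L_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $T>T_*$, choose $s>0$ with $T-s>T_*$. Proposition~\ref{prop:backward} and Lemmas~\ref{lem:compactness} and~\ref{lem:duality}(a) give controllability. If $T<T_*$, apply Lemma~\ref{lem:duality}(b).

(a)$\Rightarrow$(b). Suppose $T_*=\infty$. There are free solutions $\varphi_j$, nonnegative on $(0,j)\times\Omega$, with $\|\varphi_j(1)\|_M=1$. By Proposition~\ref{prop:backward}, $\varphi_j(1/2)$ is bounded in $X$. As in Lemma~\ref{lem:compactness}, a weak limit generates a nonzero free solution $\varphi$, which is now nonnegative for all $t>0$. Let $\sigma$ be the smallest eigenvalue present in its expansion. As $t\to\infty$, $e^{\sigma t}\varphi(t)$ converges in $Q$ to a nonnegative mode.

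(b)$\Rightarrow$(c). Fix $T>T_*$ and let $C$ be as in Definition~\ref{def:control}. Use no source until a time $t$ with $Ce^{-\sigma_1t}\|p_0\|_M\le L_p$, and then apply the control for a time $T$.

(c)$\Rightarrow$(a). If $e\ge0$ is a mode with eigenvalue $\sigma$, take $p_0=e$. By \eqref{eq:duality}, $(p(T),e)_M\ge\exp(-\sigma T)\|e\|_M^2>0$ for all $T$ and all $m\ge0$.
\end{proof}

\subsection{An overdetermined eigenvalue problem}

Schiffer's problem asks for $\sigma>0$ and $e$ such that
\begin{equation}
\label{eq:schiffer}
\Delta e+\sigma e=1\quad\text{in }\Omega,\qquad e\in H^2_0(\Omega).
\end{equation}
It has solutions on every ball. When $\partial\Omega$ is homeomorphic to a sphere, it is solvable exactly when $\Omega$ fails the Pompeiu property \cite{BST,Williams}. Our results do not depend on which other domains admit solutions.

\begin{rmk}
\label{rmk:examples}
The zero extension $\tilde e$ of a solution satisfies $(\Delta+\sigma)\tilde e=1_\Omega$ in $\R^d$. So the Fourier transform of $1_\Omega$ vanishes on a sphere centered at the origin, which excludes all ellipsoids other than balls.

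There is also no solution if $\partial\Omega$ contains a relatively open flat piece. Indeed, for a vector $\xi\neq0$ tangent to that piece, $\partial_\xi\tilde e$ solves the Helmholtz equation in $\Omega$ and across the piece. It vanishes outside $\Omega$, hence everywhere by analyticity. Since $\tilde e$ has compact support, $\tilde e=0$.
\end{rmk}

\begin{lemma}
\label{lem:schiffer}
Consider the confined case on a Lipschitz domain. Every solution of \eqref{eq:schiffer} is a mode. If a free solution is nonnegative on $(0,T)\times\omega$ for some $T>0$ and some collar $\omega$, then each of its nonzero eigenspace components is a multiple of a solution of \eqref{eq:schiffer}.
\end{lemma}

\begin{proof}
For $e\in H^2_0(\Omega)$, Lemma~\ref{lem:mass}(c) gives
\[
\Delta e+\sigma Me=M(\Delta e+\sigma e).
\]
Thus a nonzero $e\in H^2_0(\Omega)$ is a mode with eigenvalue $\sigma$ if and only if $\Delta e+\sigma e$ is constant. The constant is not zero, since the Laplacian on $\R^d$ has no compactly supported eigenfunction. It remains to show that the components of the given free solution $\varphi$ lie in $H^2_0(\Omega)$.

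Let $q=\varphi(t)$, $0<t<T$. The distribution
\[
\langle\mathcal N,\zeta\rangle:=-(\nabla q,\nabla\zeta)-(\Delta q,\zeta),\qquad\zeta\in C^\infty(\R^d),
\]
is supported on $\partial\Omega$. Let $\zeta\ge0$ vanish in $\Omega\setminus\omega$, and let $h_\epsilon:=\min\{q^+/\epsilon,1\}$. Since $\zeta h_\epsilon\in Q$,
\[
-(h_\epsilon\nabla q,\nabla\zeta)-(\Delta q,\zeta h_\epsilon)=(\zeta\nabla q,\nabla h_\epsilon)\ge0 .
\]
As $q\in H^2_{\rm loc}(\Omega)$, both $\nabla q$ and $\Delta q$ vanish a.e.\ on $\{q=0\}$. Letting $\epsilon\to0$ therefore shows that $\mathcal N$ is a nonnegative measure. Its mass is zero by \eqref{eq:zero-flux}, so $\mathcal N=0$. The zero extension of $q$ thus has its Laplacian in $L^2(\R^d)$, and $q\in H^2_0(\Omega)$.

The map $t\mapsto\varphi(t)$ is analytic from $(0,\infty)$ into $\{q\in Q:\Delta q\in L^2(\Omega)\}$, in which $H^2_0(\Omega)$ is closed. Hence $\varphi(t)\in H^2_0(\Omega)$ for all $t>0$. The lowest component is the limit of $e^{\sigma t}\varphi(t)$ in that space, so it lies in $H^2_0(\Omega)$. Subtract its evolution and repeat.
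\end{proof}

The next lemma is a variant of Serrin's theorem \cite{Serrin} in which interior zeros are allowed; see also \cite{Brock}. We prove it by moving planes, with the small-volume argument of \cite{BN}.

\begin{lemma}
\label{lem:serrin}
If $\Omega$ is smooth and \eqref{eq:schiffer} has a solution that does not change sign, then $\Omega$ is a ball.
\end{lemma}

\begin{proof}
The solution is smooth on $\overline\Omega$, and
\begin{equation}
\label{eq:e-boundary}
e=\tfrac12r^2+O(r^3)\quad\text{near }\partial\Omega .
\end{equation}
So $e\ge0$. Let $D$ be a component of $\{e>0\}$. Both $e$ and $\nabla e$ vanish on $\partial D$. Hence $w:=e1_D$ belongs to $C^{1,1}(\R^d)$ and
\[
\Delta w+\sigma w=1_{\{w>0\}}\quad\text{a.e.\ in }\R^d .
\]
We show that $D$ is a ball.

Let $w_\tau(x):=w(2\tau-x_1,x_2,\dots,x_d)$ and $z_\tau:=(w-w_\tau)^+1_{\{x_1>\tau\}}$. Where $z_\tau>0$ we have $w>0$, so that $-\Delta(w-w_\tau)\le\sigma(w-w_\tau)$ there. Thus
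\[
\int|\nabla z_\tau|^2\le\sigma\int z_\tau^2.
\]
By the Faber--Krahn inequality, there is $c>0$ such that either $z_\tau=0$ or $|\{z_\tau>0\}|\ge c$.

Let $\tau_*$ be the least number such that $z_\tau=0$ for all $\tau\ge\tau_*$. There are $\tau_j\uparrow\tau_*$ with $|\{z_{\tau_j}>0\}|\ge c$. These sets lie in $D$, so the points belonging to infinitely many of them have measure at least $c$. Hence $w=w_{\tau_*}$ at some point of $D^+:=D\cap\{x_1>\tau_*\}$.

In $D^+$ we have $w_{\tau_*}\ge w>0$, so $w_{\tau_*}-w$ is a nonnegative solution of the Helmholtz equation. By the strong maximum principle it vanishes on a component $U$ of $D^+$. Let $U'\subset D$ be the reflection of $U$. The set $D\cap(\overline U\cup\overline{U'})$ is closed in $D$, and we check that it is open. Its points off the plane $x_1=\tau_*$ lie in $U\cup U'$, because $w=w_{\tau_*}$ on $\overline U$. Each of its points on the plane is the center of a ball in $D$ whose right half meets $U$, and so lies in $U$. The set therefore equals $D$.

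It follows that $w$ is symmetric about the plane. It is nonincreasing in $x_1$ beyond the plane, since $z_\tau=0$ for $\tau\ge\tau_*$. The same holds in every direction, and all the planes contain the barycenter of $w$. So $w$ is radial and nonincreasing, and $D$ is a ball.

Let $\Gamma$ be a component of $\partial\Omega$. By \eqref{eq:e-boundary}, $\Gamma\subset\partial D$ for one such $D$. A compact hypersurface without boundary that is contained in a sphere is the whole sphere. Thus $\partial D\subset\partial\Omega$, and $D=\Omega$ by connectedness.
\end{proof}

\subsection{Main results for a clamped body}

\begin{theorem}
\label{thm:ball}
Let $\Omega$ be smooth and $\Gamma_N=\emptyset$.
\begin{enumerate}[(i)]
\item If $s_0=0$ and $\Omega$ is not a ball, then $T_*<\infty$. Hence, for any $L_p>0$, every state can be brought to rest in finite time by a source with $0\le m\le L_p$. If in addition \eqref{eq:schiffer} has at most one solution $(\sigma,e)$, then $T_*=0$.
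\item If $\Omega$ is a ball, then for every $s_0\ge0$ there is a state that no nonnegative source brings to rest in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:schiffer}, a nonnegative mode is a multiple of a solution of \eqref{eq:schiffer}. Lemma~\ref{lem:serrin} excludes this, and Theorem~\ref{thm:criterion} applies. Suppose \eqref{eq:schiffer} has at most one solution. By Lemma~\ref{lem:schiffer}, a nonzero free solution that is nonnegative on some $(0,T)\times\Omega$ then has a single eigenspace component. That component would be a nonnegative mode. Hence $T_*=0$.

(ii) Let $\Omega=\{|x|<R\}$. A radial function of mean zero is the Laplacian of a radial function in $H^2_0(\Omega)$. By Lemma~\ref{lem:mass},
\[
Mq=q-(1-\theta)\bar q\qquad\text{for radial }q.
\]
Let $J$ be the Bessel function $J_0$ if $d=2$, and $J(s)=s^{-1}\sin s$ if $d=3$. Let $k_1$ be the first positive zero of $J'$. Then $J$ decreases on $[0,k_1]$ and $J(k_1)<0$. For $0<k\le k_1$ the function
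\[
e(x):=J(k|x|/R)-J(k)
\]
belongs to $Q$ and is positive in $\Omega$. The mean of $J(k|x|/R)$ is $-dJ'(k)/k$. Therefore
\[
\frac{R^2}{k^2}\Delta e+Me=-\theta J(k)+(1-\theta)\frac{dJ'(k)}{k}.
\]
The right side tends to $-1$ as $k\to0$ and is nonnegative at $k_1$. It vanishes for some $k\in(0,k_1]$, and then $e$ is a positive mode. Take $p_0=e$, as in the proof of Theorem~\ref{thm:criterion}.
\end{proof}

\begin{theorem}
\label{thm:collar}
Let $\Omega$ be smooth, $\Gamma_N=\emptyset$ and $s_0=0$. The following are equivalent.
\begin{enumerate}[(a)]
\item Problem \eqref{eq:schiffer} has no solution.
\item The system is controllable by injection from every collar in every time $T>0$.
\item The system is controllable by injection from every collar in some time.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:schiffer}, no nonzero free solution is nonnegative on $(0,T/2)\times\omega$. Proposition~\ref{prop:collar} with $s=T/2$ and Lemmas~\ref{lem:compactness} and~\ref{lem:duality}(a) give (b). Clearly (b) implies (c).

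If $e$ solves \eqref{eq:schiffer}, then it is a mode, and by \eqref{eq:e-boundary} it is positive in a thin collar. Lemma~\ref{lem:duality}(b) rules out controllability from that collar in any time. So (c) implies (a).
\end{proof}

Without smoothness of the boundary we obtain an approximate result. By Remark~\ref{rmk:examples}, it applies to all Lipschitz polygons and polyhedra.

\begin{theorem}
\label{thm:approx}
Let $\Omega$ be Lipschitz, $\Gamma_N=\emptyset$ and $s_0=0$, and suppose \eqref{eq:schiffer} has no solution. For every collar $\omega$, $T>0$, $p_0\in X$, $p_C\in Q$ and $\epsilon>0$, there is a bounded source $m\ge0$, vanishing outside $(0,T/2)\times\omega$, with $\|p(T)-p_C\|_1<\epsilon$.
\end{theorem}

\begin{proof}
The states reached from rest at time $T/2$ by such sources form a convex cone in $X$. If it were not dense, some $\varphi_0\ne0$ would have nonnegative inner product with all its elements. By \eqref{eq:duality}, the corresponding free solution would be nonnegative on $(0,T/2)\times\omega$, contrary to Lemma~\ref{lem:schiffer}. So the cone is dense, and so is its translate by the free evolution of $p_0$. The free evolution from $T/2$ to $T$ is continuous from $X$ to $Q$. Its range contains all modes and is therefore dense in $Q$.
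\end{proof}

\subsection{Robustness with respect to \texorpdfstring{$s_0$ and $\Gamma_N$}{the storage and the boundary conditions}}

\begin{theorem}
\label{thm:robust}
Let $\Omega$ be smooth and not a ball. Let $T_*^0<\infty$ be the waiting time of the confined case, and let $T>T_*^0$. There is $\delta>0$ such that the system is controllable by injection from $\Omega$ in time $T$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\Gamma_N=\emptyset$ and $0\le s_0\le\delta$;
\item $\Omega$ is mean convex, $|\Gamma_N|\le\delta$ and $0\le s_0\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Otherwise, by Theorem~\ref{thm:criterion}, there is a sequence of such problems with $s_{0,j}\to0$, $|\Gamma_{N,j}|\to0$ and waiting times at least $T$. Denote their operators by $\cU_j$, $M_j$, and those of the confined case by $\cU$, $M$.

For $v$ vanishing on $\Gamma_{D,j}$ we have $\|v\|_{L^1(\partial\Omega)}\le C|\Gamma_{N,j}|^{1/2}\|v\|_1$. Korn's inequality in the form
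\[
\|v\|_1\le C\bigl(\|\varepsilon(v)\|_0+\|v\|_{L^1(\partial\Omega)}\bigr)
\]
then shows that $\cU_jq$ is bounded in $H^1(\Omega)^d$ for each $q\in L^2(\Omega)$. Every weak limit has zero trace and satisfies \eqref{eq:lame} for $v\in H^1_0(\Omega)^d$, so it equals $\cU q$. Thus $M_j\to M$ in the weak operator topology.

Choose $T'\in(T_*^0,T)$ and $s>0$ with $T'-2s>T_*^0$. There are free solutions $\varphi_j$ for $M_j$, nonnegative on $(0,T')\times\Omega$, with $\|\varphi_j(T')\|_{M_j}=1$. By the uniformity in Proposition~\ref{prop:backward} and by \eqref{eq:smoothing}, they are bounded in $C^1([2s,T'];Q)$. A subsequence converges to some $\varphi\ge0$, strongly in $C([2s,T'];L^2(\Omega))$ and weakly in $L^2(2s,T';Q)$. We can pass to the limit in the normalization and in
\[
(M_j\varphi_j(t),q)-(M_j\varphi_j(2s),q)+\int_{2s}^t(\nabla\varphi_j,\nabla q)\,dt'=0,\qquad q\in Q .
\]
Hence $\varphi(2s+\cdot)$ is a nonzero free solution of the confined problem that is nonnegative for a time $T'-2s>T_*^0$. This contradicts \eqref{eq:Tstar}.
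\end{proof}

Positive storage does restore a waiting time.

\begin{proposition}
\label{prop:waiting}
Let $\Omega$ be smooth, $\Gamma_N=\emptyset$ and $s_0>0$. Then some finite linear combination of modes is positive in $\Omega$, and $T_*>0$.
\end{proposition}

\begin{proof}
Let $Y:=\{q\in C^1(\overline\Omega):q|_{\partial\Omega}=0\}$. By (R1) and the embedding $W^{2,4}(\Omega)\subset C^1(\overline\Omega)$, the operator $\mathcal G:=(-\Delta)^{-1}M$, with Dirichlet conditions, is bounded from $L^4(\Omega)$ to $Y$. Since $M1=\theta>0$, Hopf's lemma shows that $\mathcal G1$ is an interior point of the cone of nonnegative functions in $Y$.

Finite combinations of modes are dense in $Q$, hence in $L^4(\Omega)$, and $\mathcal Ge_j=\sigma_j^{-1}e_j$. So some finite combination $\varphi_0$ is also an interior point of the cone. It is positive in $\Omega$, and its free evolution stays in the cone for a short time.
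\end{proof}

\begin{cor}[Suction by injection]
\label{cor:suction}
Let $\Omega$, $T$ and $\delta$ be as in Theorem~\ref{thm:robust}, and let $\Gamma_N=\emptyset$ and $0<s_0\le\delta$. There is a bounded source $m\ge0$ for which the solution starting from rest satisfies $p(T,x)<0$ at every $x\in\Omega$.
\end{cor}

\begin{proof}
The positive combination $\varphi_0$ of Proposition~\ref{prop:waiting} is the value at time $T$ of the free evolution of some $p_0$. Let $m\ge0$ bring $p_0$ to rest at time $T$. By linearity, the same source takes the zero state to $-\varphi_0$.
\end{proof}

\begin{rmk}
The constant in \eqref{eq:obs} and the threshold $\delta$ are obtained by compactness, and we do not estimate them. We also do not prove exact controllability on domains with corners, or from sets $\omega$ that stay away from the boundary. In particular, the square with an interior actuator used in the last experiment of \cite{Lee} is not covered.
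\end{rmk}

\end{document}
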